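# The Depth of Feedback-Free Recurrent Nets That Simulate Stable Systems with Polynomially Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanson and Raginsky (2020) proved that continuous-time recurrent nets simulate a class of incrementally stable $C^1$ systems for all time. We determine the depth needed to reach accuracy $\varepsilon$ without feedback connections, when the width is unrestricted but the weights and the Lipschitz constant of the readout are polynomial in $1/\varepsilon$. For the usual sigmoids, the worst-case depth is of order $\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}$. The lower bound holds for one contracting system in $\mathbb R^3$, even if every neuron has its own time constant. The upper bound holds for every system in their class, with a common time constant and a nonlinear readout. For the Barron-class systems among these, $O(\varepsilon^{-2})$ neurons and an affine readout suffice without feedback, at depth $O(\log(1/\varepsilon))$.

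**Keywords:** Dynamical systems, recurrent neural nets, continuous time, feedback, depth, lower bounds.

## 1. Introduction

We ask how far the feedback connections can be removed from a recurrent net that simulates a stable system. A net without such connections is a cascade of leaky integrators. It forgets its initial state whatever its weights are, so its stability never has to be verified. The price is depth.

Simulation on bounded time intervals goes back to Sontag (1992) and Funahashi and Nakamura (1993). Hanson and Raginsky (2020) extended it to infinite time under incremental stability, by feeding an approximate state back into an approximate vector field. Fading-memory systems can also be approximated without nonlinear feedback (Boyd and Chua, 1985; Maass and Sontag, 2000), and by recurrent nets with a prescribed contraction rate (Álvarez-López et al., 2026). These universality theorems do not give polynomial bounds on the weights. The quantitative discrete-time results of Miller and Hardt (2019) and Hanson and Raginsky (2019) use exact delays, which leaky integrators do not provide.

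Depth has recently been studied for state-space sequence models. Heo et al. (2026) obtain an error bound that decreases exponentially with depth. Shakerinava et al. (2026) and Zubić et al. (2026) prove depth hierarchies for discrete tasks, namely tracking groups and composing functions.

In this paper, we find the optimal order of depth for the stable systems of Hanson and Raginsky (2020), given polynomial weights, a polynomially Lipschitz readout, and unrestricted width. It corresponds to error $\exp(-\Theta(L^2\log L))$ at depth $L$. The infinite horizon is essential, since depth two suffices on any fixed finite horizon. We also show that their $\varepsilon^{-2}$ bound on the number of neurons needs no feedback, up to a factor depending on the system.

## 2. Stable dynamical systems

Consider

$$\dot x=f(x,u),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{1}$$

with $f\in C^1$ and measurable inputs satisfying $|u(t)|\le R$. Let $\varphi_t^u(\xi)$ be the trajectory starting at $\xi$. The following collects the hypotheses of Hanson and Raginsky (2020, Theorem 4).

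**Assumption 1** *There are an open positively invariant set $\mathcal X$, a nonempty compact set $\mathcal K\subset\mathcal X$, and a function $\beta$ of class $\mathcal{KL}$ such that:*

1. *For each $\xi\in\mathcal K$, all trajectories from $\xi$ stay in one compact set $\mathcal X_\xi\subset\mathcal X$.*
2. *$|\varphi^u_t(\xi)-\varphi^u_t(\xi')|\le\beta(|\xi-\xi'|,t)$ for all $\xi,\xi'\in\mathcal X$, all inputs, and all $t\ge0$.*
3. *The right derivative $\partial_h\beta(0,t)$ exists for every $t\ge0$ and is integrable in $t$.*

Let $\mathcal R$ be the set of states reachable from $\mathcal K$. Constants $c,C$ may depend on the system and the activation. Logarithms are natural.

**Lemma 2** *The set $\mathcal R$ is relatively compact in $\mathcal X$, and*

$$|\varphi^u_t(\xi)-\varphi^u_t(\xi')|\le Ce^{-ct}|\xi-\xi'|\qquad(\xi,\xi'\in\mathcal R). \tag{2}$$

**Proof** Trajectories starting near $\xi\in\mathcal K$ stay near $\mathcal X_\xi$, so a finite cover of $\mathcal K$ gives the first claim. By integrability, there are $t_0,h_0>0$ with $\beta(h,t_0)\le h/2$ for $h\le h_0$. Distances in $\mathcal R$ fall below $h_0$ in bounded time and then halve in each interval of length $t_0$. Intermediate times are covered by $\beta(h,0)\le Ch$, which holds for bounded $h$. ■

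## 3. Simulation without feedback

Fix a Lipschitz function $\sigma:\mathbb R\to(0,1)$ with $|\sigma(t)-\mathbf 1_{t>0}|\le C|t|^{-c}$. Examples are the logistic and arctangent sigmoids. A *net* is a finite system

$$\dot z_i=-\frac{z_i}{\tau_i}+\sigma\Big(\sum_jA_{ij}z_j+B_iu+\theta_i\Big),\qquad \tau_i>0.$$

With a common time constant this is the model of Hanson and Raginsky (2020), who supply the biases through one constant neuron.

**Definition 3** *A net is* feedback-free *if the directed graph of $A$ has no cycles or self-loops. Its* depth *is the largest number of neurons on a directed path. It* simulates (1) to accuracy $\varepsilon$, *with encoder $\gamma$ and readout $\alpha$, if $z(0)=\gamma(\xi)$ implies*

$$|\varphi_t^u(\xi)-\alpha(z(t))|\le\varepsilon$$

*for all $\xi\in\mathcal K$, all inputs, and all $t\ge0$. It has* gain at most *$W\ge1$ if every row of $[A\ B\ \theta]$ has $\ell^1$ norm at most $W$ and $|\alpha(z)-\alpha(z')|\le W\|z-z'\|_\infty$.*

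Put

$$D(\varepsilon):=\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}.$$

## 4. A stable system that requires depth

**Theorem 4** *There is a bounded $C^1$ map $g:\mathbb R^3\times\mathbb R\to\mathbb R^3$, with $\|\partial_xg\|\le1/2$, such that the following holds for*

$$\dot x=-x+g(x,u),\qquad |u|\le1,$$

*and any nonempty compact $\mathcal K$. For all small $\varepsilon$, every feedback-free net of gain at most $\exp(\log^2(1/\varepsilon))$ that simulates this system to accuracy $\varepsilon$ has depth at least $cD(\varepsilon)$. The number of neurons, the time constants, and the encoder are unrestricted.*

This system satisfies Assumption 1 with $\mathcal X=\mathbb R^3$ and $\beta(h,t)=he^{-t/2}$.

### 4.1. Technical lemmas

We use a theorem of Borwein et al. (1999): for every large $N$, some nonzero polynomial of degree at most $N$, with coefficients in $\{-1,0,1\}$, has absolute value at most $e^{-c\sqrt N}$ on $[0,1]$.

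Fix a large integer $L$, and set $\delta=e^{-L^7}$ and $M=L^{16L}$. Choose such a polynomial $p(\lambda)=\sum_{i=1}^qp_i\lambda^{q-i}$ with $p_1=1$, $q\le L^{15}$, and $|p|\le\delta$ on $[0,1]$. Choose signs $a_i^\pm$ with $a_i^+-a_i^-=2p_i$. Let $w^\pm$ be the word of length $d=4q$ formed by the triples $(a_i^\pm,-a_i^\pm,-1)$, $1\le i\le q$, followed by $q$ letters $+1$.

Both words sum to zero. Their largest partial sums are $1$ for $w^+$ and $0$ for $w^-$. For $0\le\lambda\le1$,

$$\frac12\Big|\sum_{l=1}^d(w_l^+-w_l^-)\lambda^{d-l}\Big|=\lambda^{q+1}(1-\lambda)|p(\lambda^3)|\le\delta. \tag{3}$$

We iterate these words as in the Prouhet–Thue–Morse construction. A *$0$-block* of type $\pm$ is the letter $\pm1$. A *$j$-block* of type $\pm$ is the concatenation of $d$ blocks of level $j-1$ whose types spell $w^\pm$. An $L$-block has $d^L\le M$ letters.

Fix distinct input values $v_+,v_-,v_2,\dots,v_{L+1}$. Each letter is played in phases numbered $L+1,L,\dots,1$, in that order, each of duration $h$. The input is $v_j$ in phase $j\ge2$. In phase $1$ it is $v_\pm$, according to the letter. Choose $h$ so that an $L$-block lasts $T=M^{-4}$. Then $h\ge M^{-6}$.

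Let $u^\pm$ repeat the positive $L$-block on $(-\infty,0)$ and play the $L$-block of type $\pm$ on $[0,T]$. By induction on depth, a feedback-free net has a unique bounded response $z^\pm$ to $u^\pm$. Likewise, every response to a periodic input converges to the periodic response.

**Lemma 5** *If the net has depth at most $L$ and gain at most $W$, then $\|z^+(T)-z^-(T)\|_\infty\le\delta(CMW)^L$.*

**Proof** Set $\eta_0=0$ and $\eta_j=5M(\delta+\operatorname{Lip}(\sigma)W\eta_{j-1})$. We claim that a neuron of depth at most $j$ has values within $\eta_j$ at corresponding instants of any two $j$-blocks of the same type, under either input.

Assume this for $j-1$, and put $\zeta=\operatorname{Lip}(\sigma)W\eta_{j-1}$. The neuron's drive $\sigma(\cdots)$ then agrees within $\zeta$ on $(j-1)$-blocks of the same type. Pick one such block of each type. Across it, the neuron's value changes by $z\mapsto\lambda z+b_\pm$, where $0<\lambda<1$ and $b_\pm\in[0,1]$. By (3), there is a single number $b$ such that every $j$-block acts by

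$$z\mapsto\lambda^dz+b+e,\qquad |e|\le\delta+\zeta.$$

Summing over the infinite past gives $|(1-\lambda^d)z-b|\le\delta+\zeta$ at every boundary between $j$-blocks. Consecutive boundary values therefore differ by at most $2(\delta+\zeta)$. By periodicity of the past, all boundary values are within $2M(\delta+\zeta)$ of $z(0)$. Within two blocks of the same type, the drives add a further difference of at most $\zeta$. This proves the claim. The boundary estimate for $j=L$ proves the lemma. ■

A system with feedback can separate the two inputs by storing many counters at different scales of its state. The use of digits as memory is familiar from Siegelmann and Sontag (1995).

**Lemma 6** *There are smooth vector fields $g_v$ on $\mathbb R^3$, one for each of the $L+2$ input values and each of $C^1$ norm at most $1/M$, such that the bounded solutions of $\dot x=-x+g_{u^\pm}(x)$ satisfy $|x^+(T)-x^-(T)|\ge M^{-30(L+1)}$.*

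**Proof** *Step 1 - Counters:* We define $Y_1,\dots,Y_{L+1}$, all zero at time $0$. The increments of $Y_j$ within a $(j-1)$-block will depend only on its type, and will total $\pm1$ according to that type. The increment of $Y_1$ is the letter itself.

Given $Y_j$ with $j\le L$, note that it vanishes at the boundaries of $j$-blocks. Record its value at the start of each letter. Let $m_j$ be the largest value recorded in a positive $j$-block. The largest in a negative $j$-block is $m_j-1$, because the closed walks $w^\pm$ traverse their top edges in both directions, and these edges differ in height by one.

Call a letter *$j$-marked* if its recorded value is $m_j$. Let $\nu_j$ be the number of such letters in a positive $j$-block. Give $Y_{j+1}$ the increment

$$\frac2{\nu_j}\mathbf 1_{j\text{-marked}}-d^{-j}.$$

These increments total $\pm1$, as required. The recorded values of $Y_j$ have a common denominator at most $M^2$, so unmarked letters have $Y_j\le m_j-M^{-2}$.

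*Step 2 - Leakage:* Let $Y_j$ make its increment linearly during phase $j$. It thus retains its recorded value during phase $j+1$. We have $|Y_j|\le2M$ on $[0,T]$, and at all times if $j\le L$.

Let $y_j$ be the bounded solution of $\dot y_j=-y_j+\dot Y_j$, so that $|y_j|\le2M^6$. For $j\le L$,

$$y_j(t)=Y_j(t)-\int_{-\infty}^te^{s-t}Y_j(s)\,ds,$$

and the integral changes by at most $4MT$ on $[0,T]$. During phase $j+1$, the values of $y_j$ in marked letters therefore exceed those in unmarked letters by at least $M^{-2}/2$, whichever inputs they come from. The same identity, applied to the difference of the two responses, gives $y_{L+1}^+(T)-y_{L+1}^-(T)\ge2-4MT\ge1$.

*Step 3 - Three dimensions:* Set $x=\sum_jy_je_j$, where the vectors $e_j\in\mathbb R^3$ have length $M^{-30j}$. We choose their directions successively.

Let $j\le L$. During each phase $j+1$ in $[0,T]$, the vector $\sum_{i<j}y_ie_i$ decays along a line through the origin. The two inputs give at most $2M$ such lines, so differences of these vectors lie in at most $4M^2$ planes. The unit vectors within $M^{-3}$ of one plane occupy a fraction $M^{-3}$ of the sphere. We can therefore choose $e_j/|e_j|$ at distance at least $M^{-3}$ from all the planes.

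The states visited in phase $j+1$ of marked and of unmarked letters are then separated by at least

$$\tfrac12M^{-5}|e_j|-4M^6\sum_{i>j}|e_i|\ge M^{-6}|e_j|.$$

Take a smooth $\chi_j:\mathbb R^3\to[0,1]$, equal to $1$ on the former states and $0$ on the latter, with $|\nabla\chi_j|\le CM^6/|e_j|$. Define

$$g_{v_{j+1}}=h^{-1}\big(2\chi_j/\nu_j-d^{-j}\big)e_{j+1},\qquad g_{v_\pm}=\pm e_1/h.$$

These fields have $C^1$ norm at most $1/M$, and $x^\pm$ solve the required equation. Finally, choose $e_{L+1}$ orthogonal to $\sum_{j\le L}(y_j^+(T)-y_j^-(T))e_j$. Then $|x^+(T)-x^-(T)|\ge|e_{L+1}|$. ■

### 4.2. Proof of Theorem 4

For each large $L$, space its $L+2$ input values evenly in $(1/(L+1),1/L)$. Take disjointly supported smooth bumps $0\le\psi_v\le1$ in this interval, with $\psi_v(v)=1$ and $|\psi_v'|=O(L^3)$. Define $g(x,u)=\sum_{L,v}\psi_v(u)g_v(x)$. The series converges in $C^1$, and $\|\partial_xg\|\le1/2$.

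Suppose a net of depth at most $L$ and gain $W\le e^{L^5}$ has accuracy $\varepsilon$. Play the positive $L$-block many times, followed by one block of either type. As the number of repetitions grows, the terminal states converge to $x^\pm(T)$ and $z^\pm(T)$. Lemmas 5 and 6 give

$$2\varepsilon\ge M^{-30(L+1)}-W\delta(CMW)^L.$$

The last term is at most $\exp(-L^7+O(L^6))$, so $\varepsilon\ge\exp(-500L^2\log L)$.

Given small $\varepsilon$, take the largest $L$ with $\exp(-500L^2\log L)>\varepsilon$. Then $L\ge cD(\varepsilon)$ and $\log^2(1/\varepsilon)\le L^5$, so the depth must exceed $L$. ■

## 5. A matching upper bound

**Theorem 7** *Suppose Assumption 1 holds, and fix $\tau>0$. There is a constant $C$ such that, for all small $\varepsilon$, system (1) is simulated to accuracy $\varepsilon$ by a feedback-free net with common time constant $\tau$, an affine encoder, gain at most $\varepsilon^{-C}$, and depth at most $CD(\varepsilon)$. The readout may be nonlinear, and no bound on the width is asserted.*

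The proof separates two input histories at a time. If certain features of a history nearly repeat after a short time, Picard iteration finds the state very quickly. Otherwise the features cross a Poincaré section at well-spaced times, and a net can compare these times.

### 5.1. Technical lemmas

Rescale time so that $\tau=1$. Near $\mathcal R$, write (1) as $\dot x=-x+F(x,u)$, where $F$ is extended to be bounded and $\Lambda$-Lipschitz, with $\Lambda\ge2$. Put

$$E=\log(1/\varepsilon),\qquad \ell=\exp(-\sqrt{E\log E}).$$

By (2), we can choose $T$ with $E\le T=O(E)$ such that trajectories in $\mathcal R$ with a common input are within $\varepsilon^2$ after time $T$. Fix scales

$$\varepsilon\gg r_0\gg r_1\gg\dots\gg r_7,$$

each a sufficiently large fixed power of its predecessor. Put $T_*=\log(1/r_7)$. *Polynomial* means bounded by a fixed power of $1/\varepsilon$. The notation $O^*(r)$ means $O(\varepsilon^{-C}r)$, with $C$ independent of the choice of scales.

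A *run* consists of an initial state, an input, and a terminal time. Let $\mathsf Iw(t)=\int^te^{s-t}w(s)\,ds$, integrated from the start of the run. A *signal of depth $j$* is an affine function of the state of a feedback-free net of depth at most $j$, with polynomial size, parameters, and output coefficients. Neurons start at zero, except for isolated neurons initialized to produce $e^{-t}$ and $e^{-t}\xi$.

**Lemma 8** *(a) Let $y$ consist of a bounded number of signals of depth $j$. If $\Psi$ has polynomial supremum and Lipschitz constant, then $\mathsf I\Psi(y,u)$ is within any prescribed power of $\varepsilon$ of a signal of depth $j+1$.*

*(b) For $y_1,\dots,y_N\in\mathbb R^q$, some $\vartheta\in[-1,1]^q$ satisfies $|\vartheta\cdot y_i|\ge\|y_i\|_\infty/(2N)$ for all $i$.*

**Proof** For (a), approximate $\Psi$ on the relevant cube by a trigonometric polynomial. Replace each ridge sinusoid by a staircase, and each step by a steep sigmoid. In bounded dimension all three operations have polynomial cost. For (b), a uniformly random $\vartheta$ violates each inequality with probability at most $1/(2N)$. ■

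The new output coefficients in (a) depend only on $\Psi$, the accuracy, and the range of $y$. These will be bounded uniformly over the layers, so the exponents will not grow with depth.

Choose $k=O(D(\varepsilon))$ with $(4\Lambda\ell)^k\le r_1$. For any constant $x_0\in\overline{\mathcal R}$ and constants $|c_j|\le1$, define

$$x_{j+1}=c_j+\mathsf IF(x_j,u)\quad(0\le j\le k),\qquad \mu=|x_{k+1}-x_k|+\operatorname{dist}(x_{k+1},\mathcal R).$$

Call all the resulting functions $x_j$ and $\mathsf I\mu$ *features*. They are uniformly bounded and uniformly Lipschitz in time. Since $\Lambda^k\le1/\varepsilon$, signals of depth $k+2$ approximate them within any prescribed power of $\varepsilon$.

For instants $s,t$, possibly on different runs, let $\rho(s,t)$ be the supremum over features of the distance between their values. A *short return* is an interval $[s-H,s]$ of a run with $0<H\le2\ell$ and $\rho(s-H,s)\le r_1H$.

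**Lemma 9** *For each short return ending at $s$ there is a point $x_*$ with the following property. If an instant $t$ of any run is preceded by at least $T+1$ units of time and $\rho(s,t)\le2r_0$, then $|x(t)-x_*|\le2\varepsilon^2$.*

**Proof** Extend the input on $[s-H,s]$ periodically. By (2), the system has a periodic response $\bar x$ in $\overline{\mathcal R}$. Put $x_0=x_*=\bar x(s)$. Let $\bar x_j$ be the periodic responses of the features, choosing $c_j$ successively so that $\bar x_{j+1}(s)=x_*$.

The errors $e_j=\bar x_j-\bar x$ vanish at $s$ and satisfy

$$|c_j|\le\Lambda\|e_j\|_\infty,\qquad \|\dot e_{j+1}\|_\infty\le2\Lambda\|e_j\|_\infty.$$

Hence $\|e_j\|_\infty\le CH(2\Lambda H)^j$. In particular, $|c_j|\le1$ for all $j$, and $|c_k|\le r_0$.

Let $\Delta_j=\sup_{[s-H,s]}|x_j-\bar x_j|$ on the actual run. Variation of constants and the return condition give $\Delta_{j+1}\le2r_1+\Lambda\Delta_j$. Thus $x_k$ and $x_{k+1}$ are within $r_0$ of $\bar x$ on this interval, and $\mu\le3r_0$ there. The return condition for $\mathsf I\mu$ now gives $\mathsf I\mu(s)\le4r_0$.

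At the instant $t$, it follows that

$$|x_{k+1}(t)-x_*|\le3r_0,\qquad \int_{t-T-1}^t\mu\le6e^{T+1}r_0.$$

On $[t-T-1,t]$, the feature $x_{k+1}$ therefore solves $\dot x=-x+F(x,u)$ up to an $L^1$ error $O^*(r_0)$. At some time in the first unit of this interval it is within $O^*(r_0)$ of $\mathcal R$. Grönwall's inequality and the choice of $T$ finish the proof. ■

The next lemma is combinatorial. Suppose each of two runs carries *events* in $[-T_*,0]$, spaced at least $\ell$ apart. There are at most $1/\varepsilon$ events in total. Call an event *recent* if it lies in $[-3T,0]$. For a set $S$ of events and an instant $s$, define

$$N_S(s)=\sum_{t\in S,\ t\le s}e^{t-s}\le2/\ell,$$

where only events on the same run as $s$ are summed.

To *count* $S$ means to obtain a real *reading* at every event $s$, which is within $r_6$ of $N_S(s)$ when $s$ is recent. Given a real function on $S$, its *cells at resolution $r$* are obtained by sorting its values and cutting at every gap larger than $r$.

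In the first round we count the set of all events. In each later round we may count the cells of a previously counted set, at resolution $r_3$, $r_4$, or $r_5$. The function used may be any combination of earlier readings with coefficients in $[-1,1]$.

**Lemma 10** *Suppose some event in $[-2T,0]$ has no event of the other run within $r_3$. Then in $O(D(\varepsilon))$ rounds one can count a set $S$ for which the two values of $N_S(0)$ differ by more than $3r_6$.*

**Proof** Assume that these values agree within $3r_6$ for every set counted below.

*Step 1 - An unmatched event:* Let $N$ be the count of all events, and count the cells of its reading at resolution $r_5$. List the events backward as $s_1>s_2>\cdots$ and $s'_1>s'_2>\cdots$, with the given event in the first list. Put $m_i=\sum_{j\ge i}e^{s_j}$, and define $m'_i$ likewise. Then

$$m_1=N(0),\qquad e^{s_i}=m_i/N(s_i),\qquad m_{i+1}=m_i\big(1-1/N(s_i)\big).$$

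If $s_i\ge-2T$ and $|m_i-m_i'|=O^*(r_5)$, then $s'_i$ exists and is recent. If also $s_i,s'_i$ share a cell, then $|s_i-s_i'|=O^*(r_5)$, and the discrepancy in $m$ increases only additively, by $O^*(r_5)$. The cells must therefore differ at some first index $i$, no later in the list than the given event.

Interchange the runs if necessary so that $t_*:=s_i\ge s_i'$. Then $t_*\ge-2T$. Let $S_0$ be its cell. The events after $t_*$ are matched in pairs, and all unmatched events of $S_0$ on the second run are at or before $t_*-\ell$.

Call a counted set *balanced* if it contains both or neither member of each matched pair. In particular, $S_0$ is balanced. For balanced $S$, subtract the matched terms from $N_S(0)$. This shows that $N_S$ agrees within $O^*(r_5)$ at matched events, and also at time $t_*$ on the two runs. Consequently, cells of balanced sets at resolution $r_3$ or $r_4$, formed from readings of balanced sets, are again balanced.

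Write $\Phi(S)=N_S(t_*)$, evaluated on the first run, and let $\approx$ denote equality within $O^*(r_4)$. If $t_*\in S$, then $1\le\Phi(S)\le2/\ell$.

*Step 2 - Halving:* Let $S\subseteq S_0$ be balanced and contain $t_*$. Count the cells of its own reading at resolution $r_4$, and call them its *levels*. Next apply Lemma 8(b) to the vectors of readings of all balanced sets counted so far, minus their readings at $t_*$. For the resulting combination, count the cell $S^*\subseteq S$ containing $t_*$, at resolution $r_4$.

At recent events of $S^*$ we have $N_P\approx\Phi(P)$ for each of those balanced sets $P$. So, if $s-H<s$ are recent events of $S^*$ on one run,

$$(1-e^{-H})\Phi(P)\approx\sum_{t\in P\cap(s-H,s]}e^{t-s}. \tag{4}$$

Let $t'\le t_*-\ell$ be the last unmatched event of $S$ on the second run. It exists, and $e^{t'-t_*}N_S(t')\approx\Phi(S)\ge1$. Thus $t'$ is recent, $N_S(t')\ge\Phi(S)+\ell/2$, and $t'\notin S^*$. Its level $P$ has $\Phi(P)\ge\ell/4$. By (4),

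$$\text{every such interval }(s-H,s)\text{ contains an event of }S\text{ with }N_S\ge\Phi(S)+\ell/4. \tag{5}$$

For $P=S$, the right side of (4) is therefore at least $1+e^{-H}$. Rearranging,

$$\frac{e^{-H}}{1-e^{-H}}\le\frac{\Phi(S)-1}{2}+o(1).$$

Now $S^{**}$ omits the last unmatched event of $S^*$ on the second run. Sum over the earlier ones using this bound on their gaps. Events that are not recent contribute at most $2e^{-T}/\ell=o(1)$. We obtain

$$\Phi(S^{**})\le\Phi(S)/2. \tag{6}$$

*Step 3 - A larger reduction:* Put $S_1=S^*$. Let $S_2$ be the cell of $S_1$ containing $t_*$, for the reading of $S_1$ at the coarser resolution $r_3$. Put $S_3=S_2^*$. We claim that, when $\Phi:=\Phi(S)$ is large,

$$\Phi(S_3)\le\Phi/d,\qquad d:=\sqrt{\log\Phi}. \tag{7}$$

Otherwise $S_3$ has two recent events $s-H<s$ on the first run with $H\le2d/\Phi$. For an event $s-H'\in S_1$ with $0<H'\le H$, let $n_P(H')$ be the number of events of $P$ in $(s-H',s]$. For $P=S$ and for each level $P$ of $S$, (4) gives

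$$n_P(H')=H'\Phi(P)+O(dH).$$

Hence $q:=n_S(H)\le3d$. Moreover, the integer $q\,n_P(H')-n_P(H)n_S(H')$ is $O(d^3/\Phi)$, so it vanishes. All these intervals thus contain the levels in the same proportions.

Consecutive events $t_-<t$ of $S$ satisfy $N_S(t)-1=e^{t_--t}N_S(t_-)$. Taking logarithms and telescoping,

$$H'\approx\sum_{t\in S\cap(s-H',s]}\log\frac{N_S(t)}{N_S(t)-1}.$$

Each summand is approximately constant on a level. Therefore $H'\approx n_S(H')h$, where $h=H/q\ge\ell$. The events of $S_1$ in $[s-H,s]$ lie approximately on the lattice $s-h\mathbb Z$.

Let $\pi_i\in\{0,1\}$ record which sites $s-ih$ they occupy, extended with period $q$, and let $\lambda=e^{-h}$. Since $N_{S_1}(s-H)\approx N_{S_1}(s)$, the count at occupied site $i$ satisfies

$$N_{S_1}\approx\sum_{j\ge0}\pi_{i+j}\lambda^j.$$

If $i$ is a period of $\pi$, the event at site $i$ consequently belongs to $S_2$.

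If $i$ is not a period, this series differs from the one at site $0$ by $p(\lambda)/(1-\lambda^q)$. Here $p\ne0$ has degree less than $q$ and coefficients in $\{-1,0,1\}$. Expanded in powers of $1-\lambda$, it has integer coefficients of total absolute value at most $2^q$. Since $h\le2d/\Phi\le2^{-q-1}$, its first nonzero term dominates, and

$$|p(\lambda)|\ge\tfrac12(\ell/2)^q\ge\tfrac12\exp\big(-3\log^{3/2}(2/\ell)\big)\ge\varepsilon.$$

The readings on $S_2$ have diameter at most $r_3/\varepsilon$, so this event does not belong to $S_2$.

The events of $S_2$ in $[s-H,s]$ are thus equally spaced up to $O^*(r_4)$. Since $N_{S_2}\approx\Phi(S_2)$ at both endpoints, the same holds at all of these events. This contradicts (5) for $S_2$ and proves (7).

*Step 4 - Iteration:* Let $V=\log(2/\ell)$. Starting from $S_0$, apply (7) while $\log\Phi\ge\sqrt V$. This happens $O(V/\log V)$ times. Then $O(\sqrt V)$ applications of (6) force $\Phi<1$, a contradiction. The total number of rounds is $O(V/\log V)=O(D(\varepsilon))$. ■

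**Lemma 11** *If the terminal states of two runs differ by at least $\varepsilon$, some signal of depth $O(D(\varepsilon))$ has terminal values that differ by at least $\varepsilon^C$. All bounds are uniform over the runs.*

**Proof** We assume that the signals constructed below nearly agree, and show that the terminal states are close. For trajectories $x,\hat x$ with inputs $u,u'$, Grönwall's inequality gives

$$|x(b)-\hat x(b)|\le e^{(\Lambda+1)(b-a)}\Big(|x(a)-\hat x(a)|+\sup_{a\le s\le b}\Big|\int_a^s[F(x,u)-F(x,u')]\Big|\Big). \tag{8}$$

*Step 1 - Short runs:* Suppose the shorter run, with trajectory $x$, has length at most $T_*+1$. Put $r=r_7^{\Lambda+4}$. Agreement of $e^{-t}$ and $e^{-t}\xi$ within $r$ forces the lengths and the initial states to agree within $O(r/r_7)$.

Let $\chi$ be a cutoff, of transition width $r$, for an initial segment of the shorter run. The integrand $e^{-s}\chi(s)F(x(s),u)$ is a polynomially Lipschitz function of $(e^{-s},u)$. Lemma 8(a) gives signals of depth two approximating its leaky integral within $r$. If all these signals agree within $r$, the integrals in (8) are $O(T_*r/r_7)$. The terminal states then differ by less than $\varepsilon$.

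*Step 2 - Long runs:* Otherwise, shift both terminal times to $0$ and extend the inputs arbitrarily beyond $0$. Assume that all signals below agree within $r_6$ at time $0$. Let $\Delta(s)$ be the $\rho$-distance between the two runs at time $s$. It is Lipschitz, and $\Delta(0)=O(r_6)$.

Let $t\in[-T,0]$ be the earliest time such that $\Delta\le r_0$ on $[t,0]$. For $x_0\in\mathcal R$, the feature $x_1=\mathsf IF(x_0,u)$ satisfies $F(x_0,u)=\dot x_1+x_1$. So the integral of $F(x_0,u)-F(x_0,u')$ over any subinterval of $[t,0]$ of length at most one has norm at most $3r_0$. Freezing $x$ on intervals of length $\sqrt{r_0}$ bounds the integrals in (8) by $O(T\sqrt{r_0})$. Changing $u$ to $u'$ on $[t,0]$ therefore moves $x(0)$ by at most $\varepsilon^2$.

If $t=-T$, we are done by the choice of $T$. If a short return ends within $\rho$-distance $r_2$ of the instant $t$ of the first run, we are done by Lemma 9 and (2). It remains to exclude the case in which $\Delta(t)=r_0$ and no such return exists. In that case $t\le-cr_0$.

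*Step 3 - A section:* Here $t$ refers to the first run. Since $[t-\ell,t]$ is not a short return, some feature $y$ has $|y(t-\ell)-y(t)|>r_1\ell$. On both runs define $a=|y-y(t)|$ and $p=\mathsf Ia$. Then $v:=p(t)\ge c(r_1\ell)^2$.

A *crossing* is an instant in $[-T_*-1,1]$ with $p=v$ and $a\le v/2$. The instant $t$ is one. Within time $cv$ of a crossing we have $\dot p=a-p\le-v/4$. Crossings on one run are therefore at least $cv$ apart, and their total number $N$ is at most $1/(\varepsilon v)$.

For each crossing at $\rho$-distance greater than $r_2$ from $t$, choose a scalar projection of a feature witnessing this. Lemma 8(b) gives a combination $G$ with $|G-G(t)|\ge r_2/(2N)$ at all those crossings. The values of $|G-G(t)|$ at crossings omit an open subinterval of $(0,r_2/(2N))$ of length at least $r_2/(4N^2)$. *Select* the crossings below that subinterval.

Selected crossings include $t$ and are within $\rho$-distance $r_2$ of it. On each run they are more than $2\ell$ apart. Indeed, $2r_2\le r_1cv$, so two closer ones would form a forbidden short return.

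Choose an interval $J\subset[v-r_3,v+r_3]$ of length $r_7$ that avoids the values of $p$ at $-T_*$ and $0$ on both runs. Each instant of $[-T_*,0]$ with $p\in J$ and $a\le v/4$ is within $4r_3/v$ of a crossing. Hence there is a polynomially Lipschitz gate $\chi(a,G)\in[0,1]$, zero for $a\ge v/4$, with the following property. On $[-T_*,0]\cap\{p\in J\}$, it equals one during passages belonging to selected crossings and zero otherwise.

Take the starting times of the selected passages in $[-T_*,0]$ as events. They are $\ell$-separated, and each passage lasts at most $4r_7/v$.

*Step 4 - One layer per round:* Divide $J$ into $\lceil E\rceil$ equal slots, numbered in the order in which $p$ passes them. Let $b_j\ge0$ be a tent function of integral one supported in slot $j$. For each set counted in round $j$, we construct a signal with two properties. It is within $r_6$ of the reading during the later slots of each event. At time $0$ it is within $r_6$ of the count.

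Let $P$ be a new cell. An event in $P$ and an event outside it were separated at some cut, so some earlier reading differs between them by at least $\varepsilon^2r_5$. By Lemma 8(b), one combination of earlier readings keeps all such pairs $\varepsilon^5r_5$ apart. Let $g$ be the corresponding combination of signals. Since $r_6\ll r_5$, there is a polynomially Lipschitz $\iota:\mathbb R\to[0,1]$ such that $\iota(g)$ is exactly the indicator of $P$ during slot $j$ of every event. In the first round take $\iota=1$. Consider

$$\mathsf I\big[b_j(p)\,(p-a)\,\chi(a,G)\,\iota(g)\big]. \tag{9}$$

Because $p-a=-\dot p$, the integrand has mass one at each event of $P$ and vanishes elsewhere in $[-T_*,0]$. Before $-T_*$, its mass on any interval of length $cv$ is at most one, since $p$ is decreasing on such an interval if it meets the support. The earlier past thus contributes a multiple of $e^{-s-T_*}$ at time $s$, with coefficient $O(1/v)$. For $s\ge-3T$ this is far below $r_6$. The duration of the passages causes errors of only $O(r_7/v^2)$.

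Take the value of (9) at the end of slot $j$ as the reading. Approximate (9) within $r_6/3$ using Lemma 8(a), with $y,p,G$ computed once to sufficient polynomial accuracy. Both required properties follow. Errors do not accumulate between rounds, since $\iota(g)$ is exact at the events.

We can therefore carry out Lemma 10 at total depth $O(D(\varepsilon))$. As the resulting signals agree at time $0$, the event belonging to $t$ has an event of the second run within $r_3$. That event belongs to a selected crossing, so $\Delta(t)=O(r_2)<r_0$. This is the desired contradiction. ■

### 5.2. Proof of Theorem 7

By Lemma 11, any two runs with terminal states $\varepsilon$ apart are separated, by an inverse polynomial amount, by a neuron in a net of polynomial size and weights and depth $O(D(\varepsilon))$. These nets have finitely many graphs and compact parameter ranges. Their states depend continuously on the parameters, uniformly over all runs. So finitely many of them, placed side by side, separate all such pairs by a margin $\eta\ge\varepsilon^C$.

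Let $x(\omega)$ and $z(\omega)$ be the terminal states of the system and of this net on a run $\omega$. Put $K=\operatorname{diam}(\mathcal R)/\eta$, and use McShane's extension formula:

$$\alpha_i(z)=\inf_\omega\{x_i(\omega)+K\|z-z(\omega)\|_\infty\}.$$

Each $\alpha_i$ is $K$-Lipschitz, and $x_i(\omega)-\varepsilon\le\alpha_i(z(\omega))\le x_i(\omega)$. Replacing $\varepsilon$ by $\varepsilon/\sqrt n$ completes the proof. ■

**Remark 12** On a fixed finite horizon only Step 1 of Lemma 11 is needed, so depth two suffices with polynomial gain. Theorems 4 and 7 match over the $C^1$ class of Assumption 1. They do not determine the optimal depth for smoother systems, for polynomial width, or for affine readouts.

## 6. The number of neurons for Barron-class systems

A function $\psi$ is of *Barron class* if $\int|\omega||\hat\psi(\omega)|\,d\omega<\infty$. On any ball it is approximated uniformly, with error $O(N^{-1/2})$, by an affine combination of $N$ sigmoidal ridge functions (Barron, 1993; Yukich et al., 1995). Hanson and Raginsky (2020, Proposition 11) use this to obtain $O(\varepsilon^{-2})$ neurons with feedback. We obtain the same order without feedback, by a form of waveform relaxation (Lelarasmee et al., 1982).

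**Proposition 13** *Suppose Assumption 1 holds and each coordinate of $f$ is of Barron class. For some $\tau>0$ and all small $\varepsilon$, system (1) is simulated to accuracy $\varepsilon$ by a feedback-free net with common time constant $\tau$, affine encoder and readout, $O(\varepsilon^{-2})$ neurons, and depth $O(\log(1/\varepsilon))$. The implied constants depend on the system.*

**Proof** For an integer $\lambda=1/\tau$, define

$$(\mathcal Ty)(t)=e^{-\lambda t}\xi+\int_0^te^{-\lambda(t-s)}\big[\lambda y+f(y,u)\big]\,ds.$$

The true trajectory $x$ is a fixed point. Near it, $\mathcal T$ is $(1+C/\lambda)$-Lipschitz in the supremum norm.

Suppose $\|y-x\|_\infty\le\delta$, with $\delta$ small. Put $y_0=\lambda^{-1}\sum_{j=1}^\lambda\mathcal T^jy$ and $e_j=\mathcal T^jy_0-x$. With $g(s,e)=f(x(s)+e,u(s))-f(x(s),u(s))$, we have

$$\dot e_j=\lambda(e_{j-1}-e_j)+g(s,e_{j-1})\qquad(j\ge1). \tag{10}$$

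The analogous equations for $\mathcal T^jy-x$ telescope on averaging. Hence $e_0(0)=0$ and $\|e_0\|_\infty+\|\dot e_0\|_\infty\le C_0\delta$, with $C_0$ independent of $\lambda$.

Choose an integer $S$ such that $\beta(2C_0\delta,S)\le\delta/8$ for small $\delta$, and let $J=\lambda S$. Equation (10) gives $\|e_1-e_0\|_\infty\le C\delta/\lambda$. Thus $\|e_j-e_{j-1}\|_\infty\le C_S\delta/\lambda$ for $1\le j\le J$. Set $e_j=e_0$ for $j<0$. Then (10) holds for $j\le0$ with error $O(\delta)$.

Fix $t$. On $[\max(0,t-S),t]$ let $\bar e(s)=\mathbb E\,e_{J-P}(s)$, where $P$ is Poisson with mean $\lambda(t-s)$. Differentiation gives

$$\dot{\bar e}=\mathbb E\,g(s,e_{J-P-1})+O(\delta)\Pr(P\ge J).$$

The expectation is within $C_S\delta/\sqrt\lambda$ of $g(s,\bar e)$, and the probability has integral at most $\sqrt{S/\lambda}$. The initial value of $\bar e$ is either zero or of norm at most $C_0\delta+C_S\delta/\sqrt\lambda$. For a large fixed $\lambda$, Lemma 2, Assumption 1, and Grönwall's inequality give

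$$|e_J(t)|=|\bar e(t)|\le\beta(2C_0\delta,S)+C_S\delta/\sqrt\lambda\le\delta/4.$$

A fixed number of applications of $\mathcal T$ thus reduces the error by a factor of four. Implement each application by one layer approximating $\lambda y+f(y,u)$ within a small multiple of $\delta$. This gives a block of constant depth and $O(\delta^{-2})$ neurons that halves the error.

To start, use Theorem 7 at a fixed small accuracy, followed by one layer approximating $\mathcal T(\alpha(z))$. This has fixed size and an affine readout. Then append $O(\log(1/\varepsilon))$ blocks. Their sizes form a geometric series with sum $O(\varepsilon^{-2})$. ■

## References

A. Álvarez-López, J.-P. Ortega, and F. Rossmannek. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242, 2026.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

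P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79(1):22–46, 1999.

S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32(11):1150–1161, 1985.

K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6(6):801–806, 1993.

J. Hanson and M. Raginsky. Universal approximation of input-output maps by temporal convolutional nets. In *Advances in Neural Information Processing Systems*, 2019.

J. Hanson and M. Raginsky. Universal simulation of stable dynamical systems by recurrent neural nets. *Proceedings of Machine Learning Research*, 120, 2020.

G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, and B. L. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.

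E. Lelarasmee, A. E. Ruehli, and A. L. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. *IEEE Transactions on Computer-Aided Design*, 1(3):131–145, 1982.

W. Maass and E. D. Sontag. Neural systems as nonlinear filters. *Neural Computation*, 12(8):1743–1772, 2000.

J. Miller and M. Hardt. Stable recurrent models. In *International Conference on Learning Representations*, 2019.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1):132–150, 1995.

E. D. Sontag. Neural nets as systems models and controllers. In *Workshop on Adaptive and Learning Systems*, 1992.

J. E. Yukich, M. B. Stinchcombe, and H. White. Sup-norm approximation bounds for networks through probabilistic methods. *IEEE Transactions on Information Theory*, 41(4):1021–1027, 1995.

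N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.
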